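# ONE-BIT BEAMFORMING IS WITHIN A CONSTANT FACTOR OF OPTIMAL FOR FAR-FIELD SINGLE-GROUP MULTICASTING WITH UNIFORM ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multicast beamforming with a uniform linear array and line-of-sight channels is a convex problem when only total power matters. The spectral factorization behind this fact gives no control over individual weights, so it does not apply to per-antenna power limits or phase-only arrays. We prove that, for a single group, these restrictions cost only a constant factor. On a uniform linear or rectangular array with at least three elements per side, the power pattern of any transmit covariance is dominated, in all directions at once, by that of a ±1 beamformer using a constant times the power. The constant is very large, but independent of the numbers of antennas and users. When every direction is uncertain over sufficiently many beamwidths, we obtain the factors $2+\eta$ for equal per-antenna limits and $4+\eta$ for unquantized phase-only weights, for any $\eta>0$. For several groups on an $N$-element linear array, two-bit weights lose a constant factor in SINR if the groups occupy well-separated sectors and the SNR before array gain is bounded. Without separation, per-antenna limits alone can cost a factor of order $\sqrt N/\log N$.

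## 1. INTRODUCTION

Consider a transmitter whose $N=N_1\cdots N_d$ antennas are indexed by the box $B=\prod_{r=1}^d\{0,\ldots,N_r-1\}$. The case $d=1$ is a uniform linear array (ULA), and $d=2$ is a rectangular array. Write $e(x)=\exp(j2\pi x)$ and $\mathbb T=\mathbb R/\mathbb Z$. A far-field, line-of-sight receiver at spatial frequency $\theta\in\mathbb T^d$ has the Vandermonde steering vector $\mathbf h(\theta)=[e(n\cdot\theta)]_{n\in B}$.

A common stream is sent to $M$ users, and user $i$ needs received power $b_i>0$. Its direction is known to lie in $\Theta_i=\theta_i+\prod_r[-\Delta_r,\Delta_r]$, where $0\le\Delta_r\le1/2$. If every amplifier has the same rating, the design problem is

$\mathcal P$:
$$\min_{\mathbf w\in\mathbb C^N}\ N\max_n|w_n|^2$$
$$\text{s.t.:}\quad|\mathbf w^H\mathbf h(\theta)|^2\ge b_i,\quad\forall\theta\in\Theta_i,\ \forall i\in\{1,\ldots,M\}.$$

Let $P_{\rm pa}$ be its optimal value. Let $P_{\rm ph}$ be the value when all weights must have equal modulus, and $P_{\rm 1bit}$ the value when $\mathbf w$ must be a multiple of a vector in $\{\pm1\}^N$. In these two cases the objective is the radiated power. The benchmark is the semidefinite relaxation of the total-power problem,

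$\mathcal R$:
$$\min_{\mathbf X\succeq\mathbf 0}\ \operatorname{trace}\mathbf X$$
$$\text{s.t.:}\quad\mathbf h(\theta)^H\mathbf X\mathbf h(\theta)\ge b_i,\quad\forall\theta\in\Theta_i,\ \forall i\in\{1,\ldots,M\}.$$

Its value $P_{\rm sdr}$ is the least power required by any transmit covariance, so
$$P_{\rm sdr}\le P_{\rm pa}\le P_{\rm ph}\le P_{\rm 1bit}.$$

For general channels, minimizing total power is NP-hard [1], and the worst-case relaxation gap has order $M$ [2]. Karipidis, Sidiropoulos and Luo [3] showed by spectral factorization that there is no gap for a ULA, with several groups or with uncertain directions. Christopoulos, Chatzinotas and Ottersten [4] observed that tightness is lost under per-antenna constraints. Phase-only and quantized designs are usually found by local optimization [5, 6]. For one user the loss from quantized phases is a constant [7]. We know of no earlier bound on $P_{\rm 1bit}/P_{\rm sdr}$, or even on $P_{\rm pa}/P_{\rm sdr}$, that is uniform in $M$ and $N$.

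Two special cases are known in harmonic analysis. For a ULA with equal demand in all directions, a bounded one-bit loss is the lower bound in Littlewood's flatness conjecture, proved by Balister, Bollobás, Morris, Sahasrabudhe and Tiba [8]. Asymptotically flat polynomials were constructed by Kahane [9] with unimodular coefficients, and in a recent preprint [10] with ±1 coefficients. For users on the DFT grid, a bounded per-antenna loss follows from the theorems of de Leeuw, Kahane and Katznelson [11] and of Nazarov [12]. The first line of work treats a flat profile. The second does not prevent nulls between grid points. Here we treat all profiles and all directions together.

## 2. ONE-BIT SOLUTION IN THE SINGLE-GROUP VANDERMONDE CASE

**Claim 1** *For each $d$ there is $c_d>0$ with the following property. If $N_r\ge3$ for all $r$, then for every $\mathbf X\succeq\mathbf 0$ of unit trace there is $\mathbf s\in\{\pm1\}^N$ such that*
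$$\frac1N|\mathbf s^T\mathbf h(\theta)|^2\ge c_d\max\{1,\ \mathbf h(\theta)^H\mathbf X\mathbf h(\theta)\},\quad\forall\theta\in\mathbb T^d.\tag{1}$$
*In particular, $P_{\rm 1bit}\le P_{\rm sdr}/c_d$ for all users, demands and uncertainties.*

The size condition cannot be dropped, since every two-element phase-only pattern has a null. Some channel structure is also needed: every ±1 vector is orthogonal to one of the two channels $[1,\pm1,0,\ldots,0]^T$.

We start from a flat ±1 pattern and multiply it by a slowly varying gain. The gain is raised where needed, and its phase is randomized so that the mean change is zero. Almost all weights then move very little. We discard the few large changes, and raise the gain again wherever the discarded part could do harm. The cycle of randomizing, truncating and repeating comes from [11]. Gaining modulus through an oscillating phase is in the spirit of Nash [13]. The main work is to keep the gain slowly varying through all rounds, which excludes nulls.

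**Proof:** We fix notation and then establish four Lemmas.

A polynomial means a finite sum $q(\theta)=\sum_nq_ne(n\cdot\theta)$. Its *spectrum* is $\{n:q_n\ne0\}$, and its *peak weight* is $[q]=\sqrt N\max_n|q_n|$. The letter $C$ denotes constants that depend only on $d$.

In Lemmas 1–3, $\Gamma$ is either $\mathbb T^d$ or its subgroup with spacing $1/D$ on each axis, where $D\ge4N$. The finite case is needed only for the algorithm. Integrals, convolutions and the $L^2$ norm $\|\cdot\|$ use the uniform probability measure on $\Gamma$.

Let $|t_r|$ denote distance to $0$ in $\mathbb T$. For $0<\epsilon\le1$, put
$$\rho(t)=\sum_rN_r|t_r|,\qquad\omega_\epsilon(t)=\prod_r(1+\epsilon N_r|t_r|).$$
Then $\omega_\epsilon(s+t)\le\omega_\epsilon(s)\omega_\epsilon(t)$. Call a function $A\ge0$ *slow* if $A(\theta+t)\le\omega_\epsilon(t)A(\theta)$ for all $\theta,t$. A slow function is continuous, and is either identically zero or everywhere positive. Integrating over $|t_r|\le1/(2N_r)$ around its maximum gives
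$$\max A\le C\sqrt N\,\|A\|.\tag{2}$$
The *envelope* of a bounded function $p$ is
$$p^\sharp(\theta)=\sup_{t\in\Gamma}|p(\theta+t)|/\omega_\epsilon(t).$$
It is slow, it dominates $|p|$, and it is even if $|p|$ is even.

**Lemma 1** *If $|p|^2=\sum_l|q^{(l)}|^2$, where each $q^{(l)}$ has spectrum in $B$, then $\|p^\sharp\|\le C\epsilon^{-d}\|p\|$.*

**Proof:** Since $(p^\sharp)^2\le\sum_l((q^{(l)})^\sharp)^2$, it suffices to treat one polynomial $q$. The product of the de la Vallée Poussin kernels of orders $N_r$ reproduces $q$. Its modulus is at most $CN\omega_1^{-2}$, and $\int N\omega_1^{-2}\le C$. By Cauchy–Schwarz,
$$\frac{|q(\theta+t)|^2}{\omega_1(t)^2}\le C\int\frac{N|q(\theta+y)|^2}{\omega_1(t)^2\omega_1(y-t)^2}\,dy\le C\int\frac{N|q(\theta+y)|^2}{\omega_1(y)^2}\,dy.$$
Take the supremum over $t$, integrate over $\theta$, and use $\omega_\epsilon\ge\epsilon^d\omega_1$. □

**Lemma 2** *For $0<\lambda\le1$ there is a random odd function $Z:\Gamma\to[-1,1]$, with $|Z(\theta+t)-Z(\theta)|\le\lambda\rho(t)$, that has the following property. If $\Psi$ is deterministic and continuous, $|\Psi(\theta,z)|\le V(\theta)$, and $\int_{-1}^1\Psi(\theta,z)\,dz=0$ for all $\theta$, then*
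$$\mathbb E\Big|\int\Psi(\theta,Z(\theta))\,d\theta\Big|^4\le C\lambda^{-2d}N^{-2}\|V\|^4.\tag{3}$$

**Proof:** Divide axis $r$ into $\nu_r=\max\{1,\lfloor\lambda N_r/(16\cdot3^d)\rfloor\}$ equal half-open arcs. For each product cell $I=\prod_rI_r$, let $I'$ be the union of $I$ and its neighbors, and set
$$\chi_I(\theta)=\prod_r\max\{0,\ 1-\nu_r\operatorname{dist}(\theta_r,I_r)\}.$$
This function equals $1$ on $I$, vanishes outside $I'$, and is constant along any axis with $\nu_r=1$. Each point lies in at most $3^d$ sets $I'$. Each $I'$ has measure at most $C\upsilon$, where $\upsilon=\lambda^{-d}/N$.

Take independent variables $U_I$, uniform on $[0,1]$, and define
$$W(\theta)=\sum_IU_I\big(\chi_I(\theta)-\chi_I(-\theta)\big),\qquad Z=\tfrac2\pi\arcsin(\sin2\pi W).$$
The triangle wave used here is odd and 4-Lipschitz. Thus $Z$ is odd, and the choice of $\nu_r$ gives the stated Lipschitz bound.

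If $\theta\in I$ and $-\theta\notin I'$, then $W(\theta)$ is $U_I$ plus an independent variable. Hence $Z(\theta)$ is uniform on $[-1,1]$, and the integrand in (3) has mean zero. At every other point, each $\theta_r$ is within $1/\nu_r$ of $0$ or $1/2$. These points have total measure at most $C\upsilon$. The mean of the integral therefore has modulus at most $C\sqrt\upsilon\|V\|$.

Changing one $U_I$ changes the integral by at most $2\int_{I'\cup(-I')}V$. By Cauchy–Schwarz, the squares of these bounds sum to some $\Sigma\le C\upsilon\|V\|^2$. McDiarmid's inequality [14] bounds the probability that the real or the imaginary part deviates from its mean by more than $x$ by $2\exp(-2x^2/\Sigma)$ each. Integrating these tails gives (3). □

Next fix $0<\gamma\le1/8$, put $m_r=\lfloor\gamma N_r\rfloor$, and define the inner boxes
$$B_l=\prod_r\{lm_r,\ldots,N_r-1-lm_r\},\qquad l=1,2.$$
Let $K=\prod_rK_r$, where $K_r$ is the Fejér–Korovkin kernel of degree $m_r$. This kernel is even and nonnegative, has mean one, and satisfies $\int K_r\cos2\pi t=\cos(\pi/(m_r+2))$. Since $|t|\le|\sin\pi t|/2$, Cauchy–Schwarz gives
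$$\int K_r(t)|t|\,dt\le\frac1{m_r+1}\le\frac1{\gamma N_r}.\tag{4}$$
Given $f$ with spectrum in $B_2$, define $Tg=f\cdot(K*g)$. This is a polynomial with spectrum in $B_1$. The central step is the following *Correction Lemma*.

**Lemma 3** *Let $0<\delta<1$. There are $\epsilon,\beta>0$, depending only on $d,\delta,\gamma$, for which the following holds. Suppose that*

- *$f$ has spectrum in $B_2$, and $\delta\le|f|\le1/\delta$;*
- *$g_0=|g_0|\exp(j\psi_0)$, where $|g_0|$ is positive and slow, and $\psi_0$ is real with $|\psi_0(\theta+t)-\psi_0(\theta)|\le\epsilon\rho(t)$;*
- *$A_0$ is slow and $\|A_0\|\le\beta$.*

*Then there is a polynomial $u$ with spectrum in $B_1$ and $[u]\le\gamma$ such that*
$$|Tg_0+u|\ge(1-\gamma)\,\delta\max\{|g_0|,A_0\}\quad\text{on }\Gamma.\tag{5}$$
*If $f$ has real coefficients, $g_0=1$ and $A_0$ is even, then $u$ can be taken with real coefficients.*

**Proof:** Define $\epsilon$ by $18\epsilon(1+1/\gamma)^d=\gamma/2$. We construct $g_k=|g_k|\exp(j\psi_k)$ and slow functions $A_k$, and stop at the first $k$ for which $A_k\le|g_k|$ everywhere. Until then, $A_k>0$.

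*One round.* Put $\tau=(k+1)^{-2}$. Let $Y:\mathbb R\to\mathbb R$ be the continuous function that equals $x$ for $x\ge1/\tau$, has slope $\tau$ where $|Y|<1/\tau$, and has slope $1$ elsewhere. Then $x\le Y(x)\le x+2/\tau^2$. At each point of $\Gamma$, define
$$x=\log\frac{A_k}{|g_k|},\qquad y=Y(x),\qquad\alpha=\frac{\pi}{1+\exp(-y)},\qquad R=\frac{\alpha}{\sin\alpha}.$$
Draw a fresh $Z$ from Lemma 2 with $\lambda=\tau\epsilon$, and set
$$|g_{k+1}|=R\,|g_k|,\qquad\psi_{k+1}=\psi_k+\alpha Z,\qquad v_k=g_{k+1}-g_k.$$
Split $Tv_k=u_k+E_k$, where $u_k$ consists of the terms whose coefficients have modulus at most $\gamma2^{-k-1}/\sqrt N$. Finally, put
$$A_{k+1}=\frac{2^{k+2}}{\gamma\delta}\,E_k^\sharp.\tag{6}$$

*The modulus stays slow.* Since $\alpha/(\pi-\alpha)=\exp(y)$, we also have
$$R=\exp(y)\,\frac{\pi-\alpha}{\sin(\pi-\alpha)}.$$
The function $z/\sin z$ increases from $1$ on $(0,\pi)$, and $\sin\alpha\ge\alpha(\pi-\alpha)/\pi$. Hence $R$ increases with $y$, $R\exp(-y)$ decreases with $y$, and
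$$\max\{1,\exp(y)\}\le R\le1+\exp(y).\tag{7}$$
It follows that $\log R$ has slope in $[0,1]$ as a function of $x$. Thus $|g_{k+1}|$ is a function of $(|g_k|,A_k)$ that is nondecreasing in each argument and homogeneous of degree one. It is therefore slow. By (7), $|g_{k+1}|\ge\max\{|g_k|,A_k\}$.

*The phase varies slowly.* We have $0\le d\alpha/dy\le\pi\exp(-|y|)$ and $\exp(-1/\tau)\le\tau$. By the choice of $Y$, the map $x\mapsto\alpha$ is $\pi\tau$-Lipschitz. A shift by $t$ changes $x$ by at most $2\log\omega_\epsilon(t)\le2\epsilon\rho(t)$, so it changes $\alpha Z$ by at most $3\pi\tau\epsilon\rho(t)$. Summing over the rounds gives $|\psi_k(\theta+t)-\psi_k(\theta)|\le17\epsilon\rho(t)$ for all $k$. Consequently,
$$|g_k(\theta+t)-g_k(\theta)|\le\big(\omega_\epsilon(t)-1+17\epsilon\rho(t)\big)|g_k(\theta)|\le18\epsilon\,\omega_1(t)|g_k(\theta)|.$$
By (4), $\int K\omega_1\le(1+1/\gamma)^d$. The choice of $\epsilon$ now yields
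$$|Tg_k|\ge\delta(1-\gamma/2)|g_k|.\tag{8}$$

*The residual shrinks quadratically.* Condition on the earlier rounds. We have $v_k=g_k(R\exp(j\alpha Z)-1)$, and $R\exp(j\alpha z)$ has mean exactly $1$ over $z\in[-1,1]$. By (7) and $\alpha\le\pi\exp(y)$,
$$|v_k|\le|g_k|(R-1+\alpha)\le V:=5\exp(2/\tau^2)A_k.$$
The $n$-th coefficient of $Tv_k$ is $\int v_k\kappa_n$, where $\kappa_n$ is the convolution of $K$ with $f(\theta)e(-n\cdot\theta)$. Since $|\kappa_n|\le1/\delta$, Lemma 2 applies to each coefficient, and
$$\mathbb E\|E_k\|^2\le\frac{4^{k+1}N}{\gamma^2}\sum_{n\in B}\mathbb E|(Tv_k)_n|^4\le\frac{C4^k\|V\|^4}{\gamma^2\delta^4(\tau\epsilon)^{2d}}.$$
With probability at least $1/2$, $\|E_k\|^2$ is at most twice this bound. Fix such a $Z$. By (6) and Lemma 1,
$$\|A_{k+1}\|\le\Lambda^{(k+1)^4}\|A_k\|^2,$$
where $\Lambda\ge1$ depends only on $d,\delta,\gamma$. Take logarithms, divide by $2^{k+1}$ and sum. Since $\sum_{i\ge1}i^42^{-i}=150$, the choice $\beta=\Lambda^{-150}/2$ gives
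$$\|A_k\|\le2^{-2^k}.\tag{9}$$

*Termination.* By (2), (9) and $|g_k|\ge\min|g_0|>0$, the process stops at some index $J$. Then $|g_J|$ dominates $|g_0|$ and all of $A_0,\ldots,A_J$. Let $u=\sum_{k<J}u_k$, so that $[u]\le\gamma$. By (6),
$$|Tg_J-(Tg_0+u)|\le\sum_{k<J}|E_k|\le\tfrac12\gamma\delta|g_J|.$$
Together with (8), this proves (5).

In the real case, induction shows that $|g_k|$, $A_k$ and $\alpha$ are even and that $\psi_k$ is odd. Hence $Tv_k$, $u_k$ and $E_k$ have real coefficients. □

It remains to round the weights. As in [8], we use discrepancy theory.

**Lemma 4** *(a) Let $J\subseteq B$, and let $z_n\in[-1,1]$ and $a_n\in\mathbb C$ with $|a_n|\le1$ be given for $n\in J$. There are signs $s_n$ with*
$$\max_{\theta\in\mathbb T^d}\Big|\sum_{n\in J}(s_n-z_n)a_ne(n\cdot\theta)\Big|\le C\sqrt N\,(|J|/N)^{1/4}.$$

*(b) Let $\gamma\le1/8$ be a power of $1/2$. Let $F_n=\pm1$ on $B_2$ and $F_n=0$ elsewhere. If $z_n$ is real and $|z_n-F_n|\le4\gamma$ for all $n\in B$, there are signs $s_n$ with*
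$$\max_{\theta\in\mathbb T^d}\Big|\sum_{n\in B}\Big(s_n-\frac{z_n}{1+4\gamma}\Big)e(n\cdot\theta)\Big|\le C_0\gamma^{1/4}\sqrt N,$$
*where $C_0$ depends only on $d$.*

**Proof:** (a) We use the following form of the theorems of Spencer [15] and of Lovett and Meka [16], given by [8, Corollary 4.2]. For $m\ge|J|\ge1$ vectors $\mathbf v_i\in[-1,1]^J$ and any $\mathbf z\in[-1,1]^J$, there are signs with
$$|\langle\mathbf s-\mathbf z,\mathbf v_i\rangle|\le\big(30+14\sqrt{\log(16m/|J|)}\big)\sqrt{|J|},\quad\forall i.$$
Apply it to the real and imaginary parts of the sum on a grid with $8dN_r$ points along axis $r$. Here $m=2(8d)^dN$. By Bernstein's inequality, the maximum on $\mathbb T^d$ is at most twice the maximum on this grid.

(b) There are at most $4d\gamma N$ indices outside $B_2$, and we round them by (a). On $B_2$, write $z_n/(1+4\gamma)=F_n(1-2y_n)$, with $0\le y_n\le4\gamma$. By (a), with $a_n=F_n$, we can first round all $y_n$ to $\{0,4\gamma\}$ with error at most $C\gamma\sqrt N$.

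Suppose now that $y_n\in\{0,2^l\cdot4\gamma\}$, where $2^l\cdot4\gamma<1$, and that at most $2^{-l}N$ entries are nonzero. Apply (a) on these entries, with starting point zero and $a_n=F_n$, to get signs $s_n'$. After a global sign change, at most half of them are positive. Replace $y_n$ by $y_n(1+s'_n)$. This advances $l$ by one, with error at most $C\gamma2^{3l/4}\sqrt N$. The process ends with $y_n\in\{0,1\}$, and the errors sum to at most $C\gamma^{1/4}\sqrt N$. □

We can now prove (1). By [8, Theorem 1.1], for each length $L\ge3$ there is a polynomial with $L$ consecutive ±1 coefficients whose modulus lies between two absolute positive multiples of $\sqrt L$. Side $r$ of $B_2$ has at least $\max\{3,N_r/2\}$ points. A product of such polynomials therefore gives $F$, with ±1 coefficients on $B_2$, such that $f=F/\sqrt N$ satisfies $\delta\le|f|\le1/\delta$. Here $\delta$ depends on $d$ but not on $\gamma$. Choose $\gamma\le1/8$ to be a power of $1/2$ with
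$$C_0\gamma^{1/4}+\gamma\le\delta/16.\tag{10}$$

Define $p\ge0$ by
$$p(\theta)^2=\mathbf h(\theta)^H\mathbf X\mathbf h(\theta)+\mathbf h(-\theta)^H\mathbf X\mathbf h(-\theta).$$
Then $p$ is even, $\|p\|^2=2$, and an eigendecomposition of $\mathbf X$ shows that Lemma 1 applies. So $A_0=c'p^\sharp$ has norm at most $\beta$, for some $c'\in(0,1]$ depending only on $d$. Apply Lemma 3 with $\Gamma=\mathbb T^d$ and $g_0=1$. It gives $u$, with real coefficients and $[u]\le\gamma$, such that
$$|f+u|\ge\tfrac\delta2\max\{1,c'p\}.\tag{11}$$
Round $\sqrt N(f+u)$ by Lemma 4(b). By (10),
$$\frac{|\mathbf s^T\mathbf h|}{\sqrt N}\ge\frac\delta3\max\{1,c'p\}-\frac\delta{16}\ge\frac\delta8\max\{1,c'p\}.\tag{12}$$
This proves (1). Applying (1) to a normalized solution of $\mathcal R$ gives the bound on $P_{\rm 1bit}$, and Claim 1 follows. □

The polynomial $F$ depends only on the array size. Given $F$, and for fixed $d$ and exactly known directions, the proof yields a constant-factor approximation algorithm:

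1. Solve the semidefinite program $\mathcal R$ and normalize its solution.
2. Run the Correction Lemma on the finite grid, with $D$ a large constant multiple of $N^2$.
3. Round by Lemma 4(b), and scale to meet the demands.

By (2) and (9), step 2 takes $O(\log\log N)$ rounds, each needing at most two draws on average. Iterating the partial coloring algorithm of [16, Theorem 4] achieves Lemma 4(a) with a larger constant. Both $p$ and $|\mathbf s^T\mathbf h|/\sqrt N$ are $CN^{3/2}$-Lipschitz, so (12) extends from the grid to $\mathbb T^d$ with $\delta/16$ in place of $\delta/8$. Steps 2 and 3 thus use an expected number of real operations, including elementary functions, that is polynomial in $N$.

## 3. EXPLICIT LOSS BOUNDS FOR ROBUST SINGLE-GROUP MULTICASTING

The constant $c_d$ obtained above is far too small for a link budget. In the robust setting of [3], however, the Correction Lemma can be started from a much better design. A beamwidth along axis $r$ is $1/N_r$.

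**Claim 2** *For each $d$ and $\eta>0$ there is $L_0$ such that, whenever $N_r\Delta_r\ge L_0$ for all $r$,*
$$P_{\rm pa}\le(2+\eta)P_{\rm sdr},\qquad P_{\rm ph}\le(4+\eta)P_{\rm sdr}.$$
*The threshold $L_0$ does not depend on the number, directions or demands of the users.*

**Proof:** We prove the bounds with $C\eta$ in place of $\eta$, for small $\eta$. We choose $\gamma$ small in terms of $\eta$, take $\epsilon,\beta$ from Lemma 3 with $\delta=1-\gamma$, and then choose a small $\kappa>0$. With these fixed, $o(1)$ denotes a quantity that tends to zero as $\min_rN_r\Delta_r\to\infty$, uniformly over instances. Throughout, $\Gamma=\mathbb T^d$.

*Discretizing the demand.* Let $b(\theta)=\max_ib_i1_{\Theta_i}(\theta)$, and scale so that $\int b=1$. Since $\operatorname{trace}\mathbf X=\int\mathbf h^H\mathbf X\mathbf h$, we have $P_{\rm sdr}\ge1$.

Let $Q_r$ be the least odd integer that is at least $\sqrt{N_r/\Delta_r}$, and let $Q=\prod_rQ_r$. Both $Q_r\Delta_r$ and $N_r/Q_r$ tend to infinity. Divide $\mathbb T^d$ into cells indexed by $k\in\prod_r\mathbb Z_{Q_r}$, with local coordinates $\xi_r=Q_r\theta_r-k_r\in[-1/2,1/2)$. Let $\bar b_k$ be the supremum of $b$ on cell $k$.

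Each set $\{b>t\}$, $t\ge0$, is a union of boxes with sides $2\Delta_r$. Thickening it by $1/Q_r$ in both directions along axis $r$ multiplies its measure by at most $1+1/(Q_r\Delta_r)$. Hence $\sum_k\bar b_k/Q=1+o(1)$. Also $\max b\le1/\prod_r(2\Delta_r)$. Choose $p_k>0$ with $p_k^2$ proportional to $\bar b_k+\eta$ and $\sum_kp_k^2=1$. Then, eventually,
$$Qp_k^2\ge\frac{\bar b_k+\eta}{1+2\eta},\qquad\max_kp_k=o(1).\tag{13}$$

*Solving the discrete problem.* This step adapts Nazarov's variational argument [12] to continuous phases. Write $\langle\cdot\rangle$ for the average over $n\in\prod_r\mathbb Z_{Q_r}$, and set
$$z_k(n)=e\Big(\phi_k+\sum_rk_rn_r/Q_r\Big),\qquad S=\sum_kp_kz_k.$$
Let $\Phi:\mathbb C\to\mathbb R$ be twice continuously differentiable, with bounded Hessian and $|\nabla\Phi|\le1$. Choose the phases $\phi_k$ to maximize $\langle\Phi(S)\rangle$. Regard $\mu=\nabla\Phi(S)$ as a complex function, with normalized discrete Fourier coefficients $\hat\mu_k$.

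The second derivative with respect to $\phi_k$ is nonpositive at the maximum. This gives
$$|\hat\mu_k|\ge\operatorname{Re}\langle\mu\bar z_k\rangle\ge p_k\big\langle\operatorname{Hess}\Phi(S)[jz_k,jz_k]\big\rangle=p_k\big(a+\operatorname{Re}\langle Hz_k^2\rangle\big).$$
Here $a=\frac12\langle\nabla^2\Phi(S)\rangle$, with $\nabla^2$ the Laplacian. The bounded function $H$ represents the trace-free part of the Hessian and does not depend on $k$. Because the $Q_r$ are odd, the functions $z_k^2$ are orthonormal.

Let $a_k$ have the phase of $\hat\mu_k$ (any phase if it vanishes) and modulus $\max\{|\hat\mu_k|,ap_k\}$. Bessel's inequality gives
$$\sum_k|a_k-\hat\mu_k|^2\le\langle|H|^2\rangle\max_kp_k^2=o(1).\tag{14}$$
In particular, $a\le(\sum_k|a_k|^2)^{1/2}\le1+o(1)$.

For $P_{\rm pa}$, take $\Phi$ radial, with radial derivative $t(6-t^2)/(4\sqrt2)$ for $t\le\sqrt2$ and $1$ for $t\ge\sqrt2$. Its Laplacian is $(3-t^2)/\sqrt2$ in the first range and $1/t\ge(3-t^2)/\sqrt2$ in the second. Since $\langle|S|^2\rangle=1$,
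$$a\ge1/\sqrt2.\tag{15}$$

For $P_{\rm ph}$, take $\Phi(z)=\sqrt{|z|^2+\gamma^2}$. Then $\nabla^2\Phi\ge1/\Phi$ and $1-|\nabla\Phi|^2=\gamma^2/\Phi^2\le\gamma\nabla^2\Phi$. Jensen's inequality and $a\le2$ give
$$a\ge\frac1{2\sqrt{1+\gamma^2}},\qquad\sum_k|a_k|^2\ge\langle|\mu|^2\rangle\ge1-4\gamma.\tag{16}$$

*Filling each cell with a chirp.* Fix a smooth function $0\le\chi_1\le1$ that equals $1$ on $|t|\le1/2-2\kappa$ and is supported in $|t|\le1/2-\kappa$. Put $\chi(\xi)=\prod_r\chi_1(\xi_r)$. Fix also a smooth 1-periodic function $\varphi$, with $|\varphi'|\le1/2$, that equals $t^2/2$ on $|t|\le1/2-\kappa$. Let $n_0$ be an integer point nearest to the center of $B$, and define
$$L_r=(1-5\gamma)N_r/Q_r,\qquad f_0(\theta)=e(n_0\cdot\theta)\prod_re\big(L_r\varphi(Q_r\theta_r)\big).$$
Two integrations by parts show that the $l$-th Fourier coefficient of $e(L_r\varphi)$ is $O_{\gamma,\kappa}(l^{-2})$ for $|l|>(1+\gamma)L_r/2$. Discarding these coefficients gives a polynomial $f$ with $\max|f-f_0|=o(1)$. Eventually its spectrum lies in $B_2$, and $\delta\le|f|\le1/\delta$.

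Define $y(\theta)=\sqrt Q\,\hat\mu_k\chi(\xi)f_0(\theta)$ on cell $k$. Integrating cell by cell gives its Fourier coefficients:
$$y_{n_0+n}=\frac{\mu(-n)}{\sqrt Q}\prod_r\int\chi_1(t)\,e\Big(\frac{L_rt^2}2-\frac{n_rt}{Q_r}\Big)dt.$$
By the Fresnel formula, the $r$-th integral has modulus
$$L_r^{-1/2}\Big|\int\hat\chi_1(s)\,e\Big(\frac{sn_r}{Q_rL_r}-\frac{s^2}{2L_r}\Big)ds\Big|\le L_r^{-1/2}(1+o(1)),$$
uniformly in $n_r$. The last bound follows by dropping the quadratic term and using Fourier inversion. As $|\mu|\le1$, every coefficient of $y$ has modulus at most $(1+C\gamma)/\sqrt N$.

*Correcting the cell boundaries.* Let $g=\sqrt Q\,a_k$ on cell $k$. Define $g_0$ by $|g_0|=g^\sharp$ and by $\psi_0=\chi(\xi)\arg a_k$ on cell $k$, with $|\arg a_k|\le\pi$. Since $Q_r/N_r=o(1)$, the hypotheses of Lemma 3 on $g_0$ eventually hold.

Bounding the supremum in $(g^\sharp)^2$ by a sum over cells gives
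$$\|g^\sharp\|^2\le\|g\|^2\prod_r\Big(1+\frac{2Q_r}{\epsilon N_r}\Big).$$
As $g^\sharp\ge|g|$, it follows that $\|g^\sharp-|g|\|=o(1)$, and so $\|g_0-g\|\le C\sqrt\kappa+o(1)$. The step function $g$ also satisfies $\|g(\cdot+t)-g\|^2\le4\|g\|^2\sum_rQ_r|t_r|$. Thus (4) gives $\|K*g-g\|=o(1)$. Convolution with $K$ is a contraction, so these estimates and (14) yield
$$\|Tg_0-y\|\le C\sqrt\kappa+o(1).$$

Clip the coefficients of $Tg_0$ radially at the level $(1+C\gamma)/\sqrt N$ found above, and write $Tg_0=x+E$, where $x$ is the clipped polynomial. Clipping is the nearest-point projection onto a disc that contains every $y_n$. Hence $\|E\|\le\|Tg_0-y\|$. By Lemma 1, we can choose $\kappa$ so that $A_0=E^\sharp/\gamma$ eventually has norm at most $\beta$. Apply Lemma 3 and put $q=x+u$. Since $|E|\le\gamma A_0$,
$$[q]\le1+C\gamma,\qquad|q|\ge\big((1-\gamma)^2-\gamma\big)\max\{|g_0|,A_0\}\ge(1-3\gamma)|g|.\tag{17}$$
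By (13), $|g|^2\ge a^2(b+\eta)/(1+2\eta)$. Together with (15), this proves the bound on $P_{\rm pa}$.

*Equalizing the moduli.* In the phase-only case, put $x_n=\sqrt Nq_n/[q]$ and $t_n=\sqrt{1-|x_n|^2}$. By (16), (17) and Parseval's identity, $\sum_nt_n^2\le C\gamma N$. Following the idea of Körner used in [9], move $x_n$ to one of the two unimodular points
$$x_n\pm jt_n\exp(j\arg x_n).$$
At most $C\sqrt\gamma N$ indices have $t_n>\gamma^{1/4}$. Choose the signs by Lemma 4(a), separately on these indices and on the rest. The polynomial $\sum_nx_ne(n\cdot\theta)$ then changes by at most $C\gamma^{1/8}\sqrt N$. Before the change, its modulus was at least $\sqrt{\eta N}/C$ everywhere. The relative change is therefore at most $\eta$ when $\gamma$ is small enough, and (16) gives the bound on $P_{\rm ph}$. □

## 4. THE MULTI-GROUP VANDERMONDE CASE

Let now $d=1$, and let the users be divided into $G\ge2$ nonempty groups. User $i$ in group $k$ has noise power $\sigma_i^2$ and
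$$\mathrm{SINR}_i=\frac{|\mathbf w_k^H\mathbf h(\theta_i)|^2}{\sum_{l\ne k}|\mathbf w_l^H\mathbf h(\theta_i)|^2+\sigma_i^2}.$$
The patterns must now be small in some directions as well as large in others.

**Claim 3** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Let $N\ge3$. Suppose that each group $k$ lies in an arc of length $\ell_k\ge C(\log N)/N$, and that all other users are at distance at least $\ell_k$ from this arc. For any beamformers $\mathbf w_k$ of total power $P$, there are beamformers with entries in $\|\mathbf w_k\|_2\{\pm1\pm j\}/\sqrt{2N}$ that give each user $i$ of each group $k$ an SINR of at least*
$$c\,\frac{|\mathbf w_k^H\mathbf h(\theta_i)|^2}{\sigma_i^2+P}.$$

*(b) For all large $N$ there is a two-group instance, with $\sigma_i^2=1$, in which total power $2$ suffices to give every user an SINR of at least $c\sqrt N/\log N$. In the same instance, any beamformers with $|w_{1,n}|^2+|w_{2,n}|^2\le2/N$ for all $n$ leave some user with SINR at most $40$.*

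In (a), the loss relative to the interference-free SNR is at most $(1+P/\sigma_i^2)/c$.

**Proof:** Put $L=\lceil\log_2N\rceil$. For $0<t\le1/2$, let $\Psi_t$ be $|\sum_{0\le l<\lceil1/t\rceil}e(l\theta)|^{2L}$, normalized to have mean one. Its degree is at most $L/t$, and its coefficients have modulus at most one. If its degree is less than $N$, then $\Psi_t(0)\le N$, and hence
$$0\le\Psi_t(\theta)\le N4^{-L}\le1/N\quad\text{for }|\theta|\ge t.\tag{18}$$

(a) Fix a group with $\mathbf w_k\ne\mathbf 0$, and write $\ell=\ell_k$. The hypothesis forces $\ell\le1/3$. Take $f$, $u$ and $p$ from (11), with $\mathbf X=\mathbf w_k\mathbf w_k^H/\|\mathbf w_k\|_2^2$.

Extend the group's arc by $\ell/2$ at each end. Convolve the indicator of the extended arc with the uniform density on $[-\ell/4,\ell/4]$, and then with $\Psi_{\ell/4}$. Call the result $H$. For large enough $C$, its degree is at most $\gamma N$. Cauchy–Schwarz and Parseval's identity give $\sum_l|H_l|\le2$. By (18), $|H-1|\le1/N$ on the group's arc, and $|H|\le1/N$ at all other users.

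Thus $Hu$ has spectrum in $B$, and $[Hu]\le2\gamma$. Since $|u|\le\gamma\sqrt N$, the polynomial $f+Hu$ is within $\gamma$ of $f+u$ on the arc, and within $\gamma$ of $f$ at the other users. The real and imaginary parts of the coefficients of $(1+j)\sqrt N(f+Hu)$ both satisfy the hypothesis of Lemma 4(b). Rounding them gives a polynomial $S$ with coefficients $\pm1\pm j$.

By (10) and (11), $|S|/\sqrt{2N}$ is at least $\delta c'p/8$ on the arc and at most $2/\delta$ at the other users. Use the beamformer whose pattern is $\|\mathbf w_k\|_2S/\sqrt{2N}$, and do the same for every group. Each user keeps a constant fraction of its signal power and receives interference at most $4P/\delta^2$.

(b) Let $\nu=\lfloor\sqrt N/L\rfloor$ and $D=N-\nu$. Place a user at each point $\theta_i=i/(2D)$ with $|\theta_i|\le1/(2\nu)$. Even indices form group 1 and odd indices form group 2. The patterns
$$\frac{1\pm e(D\theta)}{\sqrt{2\nu}}\sum_{0\le l<\nu}e(l\theta)$$
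have unit power each. They cause no interference and give every user an SINR of at least $8\nu/\pi^2$.

Now suppose that beamformers obeying the per-antenna limit give every user an SINR of at least $t\ge1$. Put $R=|\mathbf w_1^H\mathbf h|^2-|\mathbf w_2^H\mathbf h|^2$. Then $(-1)^iR(\theta_i)\ge t$ at every user. By Cauchy–Schwarz, $|R|\le2N$ everywhere, and the coefficients satisfy $|R_l|\le2(N-|l|)/N$ for $|l|<N$.

The kernel $\Psi=\Psi_{1/(2\nu)}$ has degree at most $2\sqrt N$. By (18),
$$\frac1{2D}\sum_{i\bmod2D}(-1)^i\Psi(\theta_i)R(\theta_i)\ge t(1-1/N)-2.$$
The left side is the sum of the Fourier coefficients of $\Psi R$ at $\pm D$. Each of these involves at most $3\sqrt N$ coefficients of $R$, all of modulus at most $6/\sqrt N$. The left side is therefore at most $36$, and $t\le40$ for large $N$. □

## 5. CONCLUSIONS

For far-field multicasting to one group from a uniform array with at least three elements per side, ±1 weights need only a constant times the power of the best transmit covariance. The guarantee holds in every direction at once, so it covers any number of users and any angular uncertainty. When the uncertainty spans sufficiently many beamwidths, the loss is at most about 3 dB for equal per-antenna limits and about 6 dB for unquantized phase-only weights. For several groups on a ULA, a constant loss persists with two-bit weights, separated sectors and bounded SNR before array gain, but fails for interleaved groups. The constant in Claim 1 and the threshold in Claim 2 are not of practical size. We do not know their best values, or whether the factors 2 and 4 are sharp.
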